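# MINIMAX RATES FOR SMOOTHING IN ARBITRARY DIRECTIONS ON GENERIC UNIONS OF GRIDS

Claude

*Autonomous unpublished manuscript*

A full window width matrix allows a kernel window to be thin in any direction, and a thin window can fall between the layers of a gridded design. For almost every union of $k$ grids we find, up to logarithmic factors, which window shapes can be used in every orientation. This leads to a new minimax rate. Consider Gaussian regression with $n$ observations, Hölder smoothness $\beta_1\le\cdots\le\beta_d$ along known orthogonal directions, and integrated squared error over an interior cube. For almost every $k$ grids, the minimax risk for the least favourable directions is $n^{-2/\{\alpha+\max(2,\Delta_k/k)\}}$ up to logarithmic factors, where $\alpha=\sum_j1/\beta_j$ and $\Delta_k=\sum_{i\le k}\sum_{j>i}(1/\beta_i-1/\beta_j)$. If the directions are unknown, no design of one or two grids has worst-case risk of smaller order than $n^{-2\beta_1/d}$. For almost every $3k-1$ grids and known error variance, a cross-validated full matrix attains the rate for $k$ grids without knowledge of the directions or the smoothness.

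KEYWORDS: Aliasing, anisotropic smoothness, cross-validation, geometry of numbers, nonparametric regression, window width matrix.

## 1. INTRODUCTION

The reason for giving a kernel estimator a full window width matrix is that its window can then be long and thin in any direction. Wand (1992) developed the error analysis of such estimators, and both that paper and Wand & Jones (1993) show how much can be lost with a diagonal matrix. For regression on an equally spaced grid, Wand's bias and variance formulae contain Riemann sum errors of orders $n^{-1/d}$ and $n^{-2/d}$, which he observed to dominate from five dimensions onwards.

One would like to know whether a gridded design really limits the matrices that can be used, and if so what design removes the limitation. For round windows there is no real difficulty. A thin window, however, may have volume far greater than $1/n$ and still contain no design point.

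In this article we answer the question for designs made up of $k$ grids in general position. Let $h_1\le\cdots\le h_d$ be the principal widths of the window. For diagonal matrices one generic grid is enough as soon as $nh_1\cdots h_d$, the nominal number of points in the window, exceeds a power of $\log n$. If the window is to be usable in every orientation, we show that the threshold rises, up to logarithmic factors, to

$$nh_1\cdots h_d=\Big(\prod_{i\le k}\ \prod_{i<j\le d}h_j/h_i\Big)^{1/k}.\tag{1.1}$$

Below this threshold some orientation defeats all $k$ grids at once, whatever estimator is used. The minimax rate in the abstract follows from (1.1). For almost every $k$ grids, the usual anisotropic rate $n^{-2/(\alpha+2)}$ holds in all orientations if $\Delta_k<2k$, and is missed by a power of $n$ if $\Delta_k>2k$. We also show that choosing the matrix from the data can require more grids, and that three times as many always suffice when the grids are generic.

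The rate $n^{-2/(\alpha+2)}$ is classical for smoothness along the coordinate axes (see Kerkyacharian, Lepski & Picard, 2001). Unknown directions are treated by Goldenshluger & Lepski (2009) and Lepski & Rebelles (2020), and selection of a full matrix by Varet, Lacour, Massart & Rivoirard (2019). These papers concern white noise or density estimation, where the present obstacle does not arise. Korostelev & Tsybakov (1993) showed that a grid can be inferior to a random design for estimating edges.

The closest earlier work known to us is geometric. Adiceam, Solomon & Weiss (2022) and Shirandami (2023) give upper bounds on the length of a thin tube that avoids a generic union of grids. Our threshold is two-sided and covers all ellipsoidal shapes, and it gives the exact exponent for tubes.

Several of our tools are borrowed. The sampling condition for one grid is that of Petersen & Middleton (1962). The volume calculation in Lemma 2 is of the kind used by Zheng & Tse (2003) in communication theory. Lemma 4 is a version, for several lattices and a free rotation, of the random Minkowski theorem of Athreya & Margulis (2009). Isolating each frequency on one of several lattices is an idea from trigonometric approximation (Kämmerer, 2018), and the duplication of Gaussian data is taken from Nemirovski (2000).

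Section 2 gives the minimax risk for any grids and any given directions. Section 3 contains the threshold (1.1) and the resulting rate. Data-driven matrices are the subject of Section 4, and Section 5 gives examples. Section 6 treats empty windows.

## 2. KERNEL REGRESSION ON GRIDS

Let $d\ge2$ and let $M_1,\ldots,M_k$ be fixed invertible $d\times d$ matrices. For a large real number $N$ and arbitrary shifts $b_l\in\mathbb R^d$, the $l$th grid is

$$G_l=N^{-1}(M_l\mathbb Z^d+b_l).$$

Its cell volume is $w_l=|\det M_l|N^{-d}$, and we call $\Gamma_l=(M_l^T)^{-1}\mathbb Z^d$ its dual lattice. We observe

$$Y_l(y)=m(y)+\sigma\varepsilon_l(y),\qquad y\in G_l\cap[0,1]^d,\quad 1\le l\le k,$$

where the $\varepsilon_l(y)$ are independent $N(0,1)$ variables and $\sigma>0$. The number of observations is $n\asymp N^d$. The MISE of an estimator is $E\int_\Omega(\hat m-m)^2$, with $\Omega=[\frac14,\frac34]^d$. "Almost every $k$ grids" refers to Lebesgue measure on $(M_1,\ldots,M_k)$.

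Let $0<\beta_1\le\cdots\le\beta_d<\infty$, put $\alpha=\sum_j1/\beta_j$, and let $U$ be an orthogonal matrix with columns $u_1,\ldots,u_d$. The class $\Sigma(\beta,U)$ consists of the continuous $m:\mathbb R^d\to[-1,1]$ such that, for every $x$ and $j$, the function $\phi(s)=m(x+su_j)$ satisfies

$$|\phi^{(r)}(s)-\phi^{(r)}(s')|\le|s-s'|^{\beta_j-r},\qquad r=\lceil\beta_j\rceil-1.$$

We write $R_N(\beta,U)$ for the minimax MISE over this class, the infimum being over all estimators.

Positive constants $c$ and $C$, and those implied by $\asymp$ and by "large $N$", may depend on $d,k,\beta,\sigma$ and the $M_l$. They do not depend on the shifts or, except in Corollary 1, on $U$.

### 2.1. Resolved Windows

For a positive definite matrix $H$ put

$$\nu(H)=N^d|H|^{1/2},\qquad B_H=\{\xi:\xi^TH\xi\le1\}.$$

We say that grid $l$ *resolves* $H$ if $2B_H$ contains no nonzero point of $N\Gamma_l$.

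Write $\tilde F(\xi)=\int F(x)e^{-2\pi i\xi^Tx}dx$, and call the support of $\tilde F$ the spectrum of $F$. If grid $l$ resolves $H$, Poisson's summation formula gives

$$w_l\sum_{y\in G_l}F(y)=\int F(x)\,dx\tag{2.1}$$

for every Schwartz function $F$ with spectrum in $2B_H$. For such functions there is no Riemann sum error.

Fix a spherically symmetric Schwartz kernel $K$ with $0\le\tilde K\le1$, such that $\tilde K(\xi)=1$ for $\|\xi\|\le\frac12$ and $\tilde K(\xi)=0$ for $\|\xi\|\ge1$. Fix also a smooth function $0\le\chi\le1$ that equals one on $\Omega$ and vanishes outside $[0,1]^d$. With $K_H(x)=|H|^{-1/2}K(H^{-1/2}x)$, our Priestley–Chao estimator on grid $l$ is

$$\hat m_l(x;H)=w_l\sum_{y\in G_l}K_H(x-y)\chi(y)Y_l(y),\tag{2.2}$$

where $\chi Y_l$ is zero outside the unit cube. The matrix suited to accuracy $t$ on $\Sigma(\beta,U)$ is

$$H_t=U\,\mathrm{diag}(t^{2/\beta_1},\ldots,t^{2/\beta_d})\,U^T,\qquad \nu(H_t)=N^dt^\alpha.$$

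LEMMA 1. Suppose that $0<t\le1$, that $H_t-H$ is nonnegative definite and that grid $l$ resolves $H$. Then, for all $m\in\Sigma(\beta,U)$ and $x\in\mathbb R^d$,

$$E\{\hat m_l(x;H)-\chi(x)m(x)\}^2\le C\{t^2+\nu(H)^{-1}\}(1+\|x\|)^{-2d}.$$

The results of Sections 2 to 4 are proved in the appendix.

### 2.2. Minimax Risk for Given Directions

Define the *aliasing level* of the design by

$$\rho_N(U)=\min_{1\le l\le k}\ \max_{v\in\Gamma_l\setminus\{0\}}\ \min_{1\le j\le d}|Nv^Tu_j|^{-\beta_j},$$

a negative power of zero being infinite. It is at most $CN^{-\beta_1}$ for large $N$.

THEOREM 1. For any $k$ grids, all large $N$ and all $U$,

$$R_N(\beta,U)\asymp n^{-2/(\alpha+2)}+\rho_N(U)^2.$$

This order is attained by (2.2) for suitable $l$ and $H$.

When the $\beta_j$ are equal the second term is negligible in every dimension. Otherwise it can matter, and it depends on the arithmetic of the directions.

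COROLLARY 1. Consider any single grid. For Haar-almost every $U$ we have $R_N(\beta,U)\asymp n^{-2/(\alpha+2)}$ as $N\to\infty$. If $u_1$ is parallel to a nonzero vector of $\Gamma_1$, then

$$R_N(\beta,U)\asymp n^{-2/(\alpha+2)}+n^{-2\beta_1/d}.$$

On an equally spaced grid, therefore, the coordinate directions are among the worst.

## 3. SMOOTHING IN EVERY DIRECTION

### 3.1. General Window Width Matrices

Let $H$ have eigenvalues $h_1^2\le\cdots\le h_d^2$, and define its $k$th *eccentricity* by

$$e_k(H)=\prod_{i\le k}\ \prod_{i<j\le d}h_j/h_i.$$

Let $\mathcal H_N$ be the set of all $H$ with $N^{-d}\le h_1$ and $h_d\le1$, and put $\ell_N=(\log N)^{d+1}$.

THEOREM 2. For almost every $k$ grids, the following hold for all large $N$, simultaneously for all $H\in\mathcal H_N$.

(a) If $\nu(H)\ge\ell_N\,e_k(H)^{1/k}$, then at least one grid resolves $H$.

(b) If $\nu(H)\le\ell_N^{-1}e_k(H)^{1/k}$, then there is an orthogonal $O$ such that no grid resolves $OHO^T$.

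(c) If $H$ is diagonal and $\nu(H)\ge\ell_N$, then every grid resolves $H$.

Part (c) is a familiar type of statement, and for the lattices of Frolov (1976) it holds with a constant in place of $\ell_N$. We include it to show that the factor $e_k(H)^{1/k}$ is the price of the full parameterization.

Informally, a grid fails to resolve a given window with probability about $1/\nu(H)$, and for $k\ge d-1$ the window has about $e_k(H)$ essentially different rotations. The threshold is where $e_k(H)\nu(H)^{-k}=1$. The main work lies in (b), since failures in different orientations are dependent.

### 3.2. Anisotropic Hölder Classes

We have $e_k(H_t)=t^{-\Delta_k}$, where

$$\Delta_k=\sum_{i\le k}\ \sum_{i<j\le d}\Big(\frac1{\beta_i}-\frac1{\beta_j}\Big).$$

Put $\alpha_k=\alpha+\Delta_k/k$. This sequence is nonincreasing, starts at $\alpha_1=d/\beta_1$ and tends to $\alpha$.

THEOREM 3. For almost every $k$ grids, every $\beta$ and all large $N$,

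$$c\{n^{-2/(\alpha+2)}+(n\ell_N)^{-2/\alpha_k}\}\le\sup_UR_N(\beta,U)\le C\{n^{-2/(\alpha+2)}+(n/\ell_N)^{-2/\alpha_k}\}.\tag{3.1}$$

If $\Delta_k<2k$, the risk is thus of exact order $n^{-2/(\alpha+2)}$ uniformly in $U$. The proof of Theorem 1 shows that no design of $n$ points does better. If $\Delta_k>2k$, the worst-case risk is larger by a power of $n$. For $k\ge d-1$ the sum $\Delta_k$ includes all pairs, and the critical number of grids is

$$\tfrac12\sum_{i<j}|1/\beta_i-1/\beta_j|.$$

The lower bound is asserted only for almost every design. We do not know whether specially chosen grids can improve its exponent.

## 4. CHOOSING THE MATRIX FROM THE DATA

### 4.1. One or Two Grids

So far the estimator has been allowed to depend on $U$. When $U$ is unknown there is a further obstacle, since functions with different directions of roughness may agree on the design.

THEOREM 4. The following hold for all large $N$ and every estimator, with $c$ not depending on the estimator.

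(a) For any single grid, the maximum MISE over $\Sigma(\beta,U)$ is at least $cn^{-2\beta_1/d}$ for all $U$ in a set of Haar measure at least $c$.

(b) For any two grids, the maximum MISE over $\bigcup_U\Sigma(\beta,U)$ is at least $cn^{-2\beta_1/d}$.

When $\Delta_1>2$, part (a) shows that no one estimator attains the rate of Corollary 1 for almost every $U$. If also $\beta_1<\beta_2$, part (b) and Theorem 3 show that ignorance of $U$ costs a power of $n$ with two generic grids.

### 4.2. Cross-Validation

Suppose now that there are $3k-1$ grids and that $\sigma$ is known. Put

$$\mathcal H_{N,k}=\{H\in\mathcal H_N:\nu(H)\ge\ell_Ne_k(H)^{1/k}\}.$$

Let $\mathcal N$ be a maximal subset of $\mathcal H_{N,k}$ whose members are at least $\frac12N^{-2d}$ apart in operator norm. It has at most $N^C$ members.

Generate further independent $N(0,1)$ variables $\varepsilon'_l(y)$, and form the two independent data sets $Y_l'=Y_l+\sigma\varepsilon_l'$ and $Y_l''=Y_l-\sigma\varepsilon_l'$. For $H\in\mathcal N$, let $\hat m_H$ be (2.2) computed from $Y'$ on the first grid that resolves $H$. Such a grid exists by Theorem 2(a). Choose $\hat H\in\mathcal N$ to minimize

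$$\mathrm{CV}(H)=\sum_{l=1}^{3k-1}w_l\sum_{y\in G_l}\{\chi(y)Y_l''(y)-\hat m_H(y)\}^2.$$

Neither $\beta$ nor $U$ enters this construction.

THEOREM 5. For almost every $3k-1$ grids, every $\beta$ and all large $N$,

$$\sup_U\ \sup_{m\in\Sigma(\beta,U)}E\int_\Omega(\hat m_{\hat H}-m)^2\le C\{n^{-2/(\alpha+2)}+(n/\ell_N)^{-2/\alpha_k}\}.$$

In particular, this estimator attains $n^{-2/(\alpha+2)}$, with no logarithmic loss, for every $\beta$ with $\Delta_k<2k$. We do not claim that $3k-1$ is the least possible number of grids.

Theorem 2(a), the upper bound in (3.1) and Theorem 5 also hold almost surely for equally spaced grids $M_l=O_l/\lambda_l$. Here the $O_l$ are Haar orthogonal matrices and the $\lambda_l$ are uniform on $[1,2]$, all independent. The reason is given after Lemma 3.

## 5. EXAMPLES

Take $d=3$ and $\beta=(\frac14,2,2)$, so that the surface is rough in one direction. Then $\alpha=5$ and $\Delta_k=7$ for all $k$. For generic grids, the worst-case risk in Theorem 3 is $n^{-r}$ up to logarithmic factors, with $r$ as follows.

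| Number of grids | 1 | 2 | 3 | 4 or more |
|---|---|---|---|---|
| $r$ | $1/6$ | $4/17$ | $3/11$ | $2/7$ |

With unknown directions, the exponent is at most $1/6$ for one or two grids. It equals $2/7$ for eleven generic grids.

Next take $\beta=(1,2,\ldots,2)$, for which $\Delta_k=(d-1)/2$. By Theorem 1 and Corollary 1, a single grid gives the usual rate in all orientations exactly when $d\le5$. In higher dimensions, $k$ generic grids give that rate if $k>(d-1)/4$ and fail to do so if $k<(d-1)/4$.

## 6. EMPTY WINDOWS

Theorem 2 also describes the holes in the design. Put $T_H=\{x:x^TH^{-1}x\le1\}$.

If some grid resolves $H$, then every translate of $CT_H$ contains a point of that grid. Indeed, the weights $w_lK_H(x-y)$ sum to one by (2.1). By (A.1) below and the decay of $K$, those outside $x+CT_H$ have total modulus less than one for large $C$.

If no grid resolves $H$, choose nonzero $v_l\in\Gamma_l$ with $Nv_l\in2B_H$. The function $\psi$ of (A.3) vanishes on all the grids and has $\sup|\psi|\ge c$. It also satisfies $|\psi(x)-\psi(x')|\le4\pi k\|H^{-1/2}(x-x')\|$. Hence some translate of $cT_H$ contains no grid point.

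COROLLARY 2. Let $k\ge d$, and let $V(\epsilon)$ be the supremum of the lengths of segments at distance at least $\epsilon$ from $\bigcup_l(M_l\mathbb Z^d+b_l)$. For almost every $(M_1,\ldots,M_k)$ and all shifts,

$$\lim_{\epsilon\to0}\frac{\log V(\epsilon)}{\log(1/\epsilon)}=\frac{(d-1)(k+1)}{k-d+1}.$$

To see this, call the right side $\theta_*$, which exceeds one. For $\theta>1$ take $N=\epsilon^{-\theta}$, $h_1=\cdots=h_{d-1}=\epsilon/N$ and $h_d=1$. Then $H\in\mathcal H_N$ and

$$\nu(H)^k/e_k(H)=\epsilon^{-(\theta-\theta_*)(k-d+1)}.$$

After dilation by $N$, Theorem 2 and the preceding remarks give $V(C\epsilon)\le CN$ if $\theta>\theta_*$, and $V(c\epsilon)\ge cN$ if $\theta<\theta_*$, for all small $\epsilon$. Now let $\theta\to\theta_*$.

## APPENDIX

### Proof of Lemma 1

The function $K_H(x-\cdot)^2$ has spectrum in $2B_H$, so (2.1) gives

$$w_l\sum_{y\in G_l}K\{H^{-1/2}(x-y)\}^2=|H|^{1/2}\int K^2$$

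for every $x$. Since $K(0)>0$, every ball of a small fixed radius contains at most $C\nu(H)$ points of $H^{-1/2}G_l$. Therefore

$$\sup_x\ \nu(H)^{-1}\sum_{y\in G_l}\{1+\|H^{-1/2}(x-y)\|\}^{-d-1}\le C.\tag{A.1}$$

The eigenvalues of $H$ are at most one, so

$$1+\|x\|\le(1+\|y\|)\{1+\|H^{-1/2}(x-y)\|\}.\tag{A.2}$$

The variance is $\sigma^2w_l^2\sum_yK_H(x-y)^2\chi(y)^2$. By (A.1), (A.2) and the rapid decay of $K$, it is at most $C\nu(H)^{-1}(1+\|x\|)^{-2d}$.

For the bias put $g=\chi m$. Along each line in direction $u_j$, the derivatives of $m$ of order less than $\beta_j$ are bounded, by interpolation. Hence $g$ satisfies the Hölder conditions of $\Sigma(\beta,U)$ up to a constant factor.

Let $\kappa$ be a real even Schwartz function on $\mathbb R$ whose transform equals one near zero and vanishes outside $[-(4d)^{-1/2},(4d)^{-1/2}]$. Define

$$g_t(x)=\int g\Big(x-\sum_jt^{1/\beta_j}z_ju_j\Big)\prod_j\kappa(z_j)\,dz.$$

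This is a Schwartz function with spectrum in $\frac12B_{H_t}\subset\frac12B_H$. All moments of $\kappa$ of positive order vanish. Smoothing in one direction at a time and using Taylor's theorem therefore gives $|g-g_t|\le Ct$.

For $\|x\|\ge2\sqrt d$ we have $g(x)=0$ and $|g_t(x)|\le C(t^{1/\beta_d}/\|x\|)^p$, where $p=\max(d,\beta_d)$. Thus

$$|g(x)-g_t(x)|\le Ct(1+\|x\|)^{-d}\quad\text{for all }x.$$

By (2.1), $w_l\sum_yK_H(x-y)g_t(y)=(K_H*g_t)(x)=g_t(x)$. The bias consequently equals

$$w_l\sum_yK_H(x-y)(g-g_t)(y)-(g-g_t)(x).$$

By (A.1) and (A.2), its modulus is at most $Ct(1+\|x\|)^{-d}$.

### Proof of Theorem 1

Write $\rho=\rho_N(U)$ and let $l$ attain the minimum in its definition. Each nonzero $v\in\Gamma_l$ has $|Nv^Tu_j|\ge\rho^{-1/\beta_j}$ for some $j$. Grid $l$ therefore resolves $H_t$ whenever $t\ge3^{\beta_d}\rho$. Lemma 1 with $t=\max\{3^{\beta_d}\rho,N^{-d/(\alpha+2)}\}$ proves the upper bound.

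For the lower bound choose, for every $l$, a nonzero $v_l\in\Gamma_l$ such that $|Nv_l^Tu_j|\le\rho^{-1/\beta_j}$ for all $j$. Put

$$\psi(x)=\prod_{l=1}^k\sin\{2\pi v_l^T(Nx-b_l)\}.\tag{A.3}$$

This function vanishes on every grid. It is a combination of $2^k$ exponentials whose frequencies along $u_j$ are at most $k\rho^{-1/\beta_j}$. Hence $c\rho\psi\in\Sigma(\beta,U)$.

If $\|\omega\|\ge1$, the subset of $\Omega$ on which $|\sin(\omega^Tx+\theta)|\le\epsilon$ has volume at most $C\epsilon$, uniformly in $\omega$ and $\theta$. It follows that

$$\int_\Omega\psi^2\ge c,\tag{A.4}$$

and the same holds for any product of a fixed number of such sines. The data have the same law under $0$ and $c\rho\psi$, so $R_N\ge c\rho^2$.

Finally let $t=N^{-d/(\alpha+2)}$. The cube $\Omega$ contains at least $ct^{-\alpha}$ disjoint boxes with sides $t^{1/\beta_j}$ along the $u_j$. For any design, at least half of them contain no more than $Cnt^\alpha\le Ct^{-2}$ observations each.

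On each such box place a rescaled smooth bump of height $ct$ and either sign. All the resulting functions lie in $\Sigma(\beta,U)$. Changing one sign gives a bounded Kullback–Leibler divergence and a squared $L_2$ distance of order $t^{2+\alpha}$. Assouad's lemma (Tsybakov, 2009, Section 2.7) yields $R_N\ge ct^2$.

### Proof of Corollary 1

If $u_1$ is parallel to $v\in\Gamma_1\setminus\{0\}$, then $\rho_N(U)\ge(N\|v\|)^{-\beta_1}$. Theorem 1 gives the second assertion.

For the first, let $U$ be Haar distributed and let $\lambda$ be independent and uniform on $[1,2]$. The vector $\lambda U^Tv$ has a density that is bounded by $C\|v\|^{-d}$ and supported on $\|v\|\le\|x\|\le2\|v\|$. The sum of these densities over nonzero $v\in\Gamma_1$ is bounded.

For a centred ellipsoid $\mathcal E$, $U^Tv\in\mathcal E$ implies $\lambda U^Tv\in2\mathcal E$. So the probability that $U^T\Gamma_1$ has a nonzero point in $\mathcal E$ is at most $C\,\mathrm{vol}(\mathcal E)$.

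Take $t=N^{-d/(\alpha+2)}$. For $2^i\le N\le2^{i+1}$, the ellipsoids $2N^{-1}U^TB_{H_t}$ all lie in one nonrandom ellipsoid of volume at most $C2^{-2di/(\alpha+2)}$. By the Borel–Cantelli lemma, the grid almost surely resolves $H_t$ for all large $N$. Lemma 1 and the lower bound of Theorem 1 complete the proof.

### Proof of Theorem 2

For $Q=(Q_1,\ldots,Q_d)$, let $\mathcal E(Q)$ be the centred ellipsoid with semi-axes $Q_j$ along the coordinate directions. Except in the proof of (c), we take $Q_1\ge\cdots\ge Q_d>0$. Define

$$W_i(Q)=\Big(\prod_jQ_j\Big)^i\prod_{p\le i}\ \prod_{p<q\le d}\frac{Q_p}{Q_q}=\prod_{j\le\min(i,d)}Q_j^{\,i+d+1-2j}.$$

If $Q_j\asymp1/(Nh_j)$, then $W_i(Q)\asymp e_i(H)/\nu(H)^i$. We have $W_0=1$ and $W_1=Q_1^d$, and the ratios $W_i/W_{i-1}$ are nonincreasing. Hence $\log W_i$ is concave in $i$, and

$$W_i\ge W_k^{i/k}\quad(1\le i\le k),\qquad W_1W_{2k-1}\le W_k^2.\tag{A.5}$$

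Let $s_1(V)\ge s_2(V)\ge\cdots$ be the singular values of a matrix $V$. Let $S_i(Q)$ be the set of $d\times i$ matrices with $s_j(V)\le Q_j$ for all $j\le\min(i,d)$.

LEMMA 2. The volume of $S_i(Q)$ is of exact order $W_i(Q)$, uniformly in $Q$. If the $i$ columns of $V$ lie in $O\mathcal E(Q)$ for some orthogonal $O$, then $V\in S_i(\sqrt i\,Q)$.

*Proof.* Put $r=\min(i,d)$. The Jacobian of the singular value decomposition is a constant multiple of

$$\prod_{j\le r}s_j^{|d-i|}\prod_{p<q\le r}(s_p^2-s_q^2).$$

Bounding each difference by $s_p^2$ and integrating gives the upper bound. Restricting to $4^{-j}Q_j\le s_j\le2\cdot4^{-j}Q_j$ gives the lower bound. For the last assertion write $V=O\,\mathrm{diag}(Q)\,G$, where $G$ has operator norm at most $\sqrt i$. ∎

LEMMA 3. Let the matrices $(M_l^T)^{-1}$ be independent, each uniform on a closed ball of invertible matrices. For a Borel set $S$ of $d\times i$ matrices, the probability that $S$ contains some $(v_1,\ldots,v_i)$ with all $v_l\in\Gamma_l\setminus\{0\}$ is at most $C\,\mathrm{vol}(S)$.

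*Proof.* For nonzero $z\in\mathbb Z^d$, the vector $(M_l^T)^{-1}z$ has a density that is bounded by $C\|z\|^{-d}$ and supported where $\|x\|\asymp\|z\|$. The sum of these densities over $z$ is bounded. By independence, the expected number of tuples in $S$ is at most $C\,\mathrm{vol}(S)$. ∎

Countably many such balls cover the invertible matrices, so almost sure conclusions drawn from Lemma 3 hold for almost every design. The calculation in the proof of Corollary 1 shows that Lemma 3 also holds for the equally spaced grids of Section 4.2. The upper bounds listed there use no other property of the law of the grids.

For the converse we use the following mean value theorem. Let $\Gamma$ be a lattice of covolume one, drawn from the $SL_d(\mathbb R)$-invariant probability law. Let $\mu$ be the counting measure of its primitive vectors minus $\zeta(d)^{-1}$ times Lebesgue measure. Then, for bounded measurable $\phi$ of compact support,

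$$E\Big(\int\phi\,d\mu\Big)^2\le C\int\phi^2.\tag{A.6}$$

For $d\ge3$ this follows from the formulae of Siegel (1945) and Rogers (1955). For $d=2$ see Randol (1970) or the second moment formula of Kelmer & Yu (2021).

LEMMA 4. Take $k$ independent lattices with this law. With probability at least $1-CW_k(Q)^{-1/k}$, there is an orthogonal $O$ such that $O\mathcal E(Q)$ contains a nonzero point of each lattice.

*Proof.* We may assume that $W_k(Q)\ge1$. Let $O$ be Haar distributed and let $g_1,\ldots,g_k$ be uniform on the unit ball, all independent. Put $X_l=O\,\mathrm{diag}(Q)\,g_l$. Any $i$ of these vectors have joint density

$$p_i^Q(V)=\mathrm{vol}\{\mathcal E(Q)\}^{-i}\,P\{\text{all columns of }V\text{ lie in }O\mathcal E(Q)\}.$$

Call a $d\times i$ matrix *regular* if $s_j(V)\ge\eta Q_j$ for all $j\le\min(i,d)$. The $j$th singular value of $\mathrm{diag}(Q)\,G$ is at least $Q_j$ times the least singular value of the leading $j\times j$ block of $G$. We can therefore fix $\eta>0$, depending only on $d$ and $k$, so that with probability at least $\frac12$ every nonempty set of columns of $(X_1,\ldots,X_k)$ forms a regular matrix.

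We next bound $p_i^Q$ at a regular $V$. Comparison of singular value decompositions shows that every $V'\in S_i(Q)$ can be written as $O'VT$, with $O'$ orthogonal and $T$ of operator norm at most $1/\eta$. Put $a=\sqrt k/\eta$. Whenever the columns of $V$ lie in $O\mathcal E(Q)$, those of $V'$ lie in $O'O\mathcal E(aQ)$. Invariance of Haar measure gives

$$p_i^{aQ}(V')\ge a^{-di}p_i^Q(V).$$

Integrate over $V'\in S_i(Q)$. The left side has integral at most one, so Lemma 2 and (A.5) give

$$p_i^Q(V)\le C/W_i(Q)\le CW_k(Q)^{-1/k}=:\delta.\tag{A.7}$$

Let $F$ be $p_k^Q$ multiplied by the indicator that every nonempty set of columns is regular. Then $F$ is bounded, has compact support and satisfies $\frac12\le\int F\le1$. For $J\subset\{1,\ldots,k\}$, let $F_J$ be the result of integrating out the columns not in $J$. If $J$ is nonempty, (A.7) gives $F_J\le\delta$, and so $\int F_J^2\le\delta$.

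Let $Z$ be the sum of $F(v_1,\ldots,v_k)$ over primitive vectors $v_l$ of the respective lattices. Expanding the product of the counting measures, we find

$$Z=\zeta(d)^{-k}\int F+\sum_{J\ne\emptyset}\zeta(d)^{|J|-k}\int F_J\prod_{l\in J}d\mu_l.$$

Apply (A.6) to one lattice at a time, using independence and Fubini's theorem. Each term of the sum has second moment at most $C\int F_J^2\le C\delta$. Chebyshev's inequality now gives $P(Z=0)\le C\delta$. If $Z>0$, then $p_k^Q$ is positive at some tuple of nonzero lattice vectors, and the required $O$ exists. ∎

To make these bounds simultaneous in $Q$, call $Q$ *dyadic* if $Q_j=2^{q_j}$ for integers $q_j$, and put $\langle Q\rangle=1+\sum_j|q_j|$. Suppose that events $A_Q$, indexed by dyadic $Q$, have probabilities at most $C\pi(Q)$, where $\pi(Q)>0$. Then almost surely, for each $a>0$ and all large $N$,

$$\text{no }A_Q\text{ occurs with }\langle Q\rangle\le a\log N\text{ and }\pi(Q)\le a/\ell_N.\tag{A.8}$$

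Indeed, such $Q$ satisfy $\pi(Q)\le a^{d+2}\langle Q\rangle^{-d-1}$, and this bound is summable. Only finitely many of the corresponding events occur, and each of those has $\pi(Q)>a/\ell_N$ for large $N$. In the applications below, $\langle Q\rangle\le C\log N$ because $H\in\mathcal H_N$.

For (a), suppose that no grid resolves $H$. Let $Q_j$ be $2/(Nh_j)$ rounded up to a power of two. By Lemma 2, $S_k(\sqrt k\,Q)$ contains a tuple of nonzero dual vectors. For each $Q$ this event has probability at most $CW_k(Q)$, by Lemmas 2 and 3. The hypothesis gives $W_k(Q)\le C/\ell_N$, which contradicts (A.8) with $\pi=W_k$.

For (b), write $\Gamma_l=\lambda_l\Gamma_l'$ with $\Gamma_l'$ of covolume one, and let $\lambda=\max_l\lambda_l$. A null set of tuples $(\Gamma_1',\ldots,\Gamma_k')$ corresponds to a Lebesgue null set of matrices. Let $Q_j$ be $2/(\lambda Nh_j)$ rounded down to a power of two. The hypothesis gives $W_k(Q)^{-1/k}\le C/\ell_N$.

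By Lemma 4 and (A.8) with $\pi=W_k^{-1/k}$, some $O\mathcal E(Q)$ contains a nonzero point of every $\Gamma_l'$. Then no grid resolves $O\,\mathrm{diag}(h_1^2,\ldots,h_d^2)\,O^T$.

For (c), round $2/(NH_{jj}^{1/2})$ up to a power of two to obtain $Q_j$. Apply Lemma 3 with $i=1$ to $\mathcal E(Q)$, for each grid, and use (A.8) with $\pi(Q)=\prod_jQ_j\asymp1/\nu(H)$.

### Proof of Theorem 3

We have $\nu(H_t)/e_k(H_t)^{1/k}=N^dt^{\alpha_k}$. Also $H_t\in\mathcal H_N$ whenever $N^{-d/(\alpha+2)}\le t\le1$. For the upper bound take

$$t=\max\{N^{-d/(\alpha+2)},(N^d/\ell_N)^{-1/\alpha_k}\}.\tag{A.9}$$

By Theorem 2(a), some grid resolves $H_t$, whatever $U$ is. Since $\nu(H_t)^{-1}\le t^2$, Lemma 1 gives $R_N\le Ct^2$.

For the lower bound take $t=(N^d\ell_N)^{-1/\alpha_k}$. If $t<N^{-d/(\alpha+2)}$, Theorem 1 already gives the result. Otherwise Theorem 2(b) provides a $U$ for which no grid resolves $H_t$. The first paragraph of the proof of Theorem 1 then shows that $\rho_N(U)>3^{-\beta_d}t$, and that theorem applies.

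### Proof of Theorem 4

For (a), fix a nonzero $v\in\Gamma_1$ and put

$$m_z(x)=cN^{-\beta_1}\cos\{2\pi z^T(Nx-b_1)\},\qquad\|z\|\le3\|v\|.$$

For small $c$, this belongs to $\Sigma(\beta,U)$ whenever $u_1$ is parallel to $z$. Given a unit vector $u$, let $z=2\|v\|u$ and $z'=z-v$. The functions $m_z$ and $m_{z'}$ agree on the grid. Their difference is a multiple of a product of two sines, with frequency vectors $Nv/2$ and $N(z+z')/2$.

Since $\|z+z'\|\ge3\|v\|$, (A.4) shows that their squared distance on $\Omega$ is at least $cN^{-2\beta_1}$. Any estimator therefore has MISE at least $cN^{-2\beta_1}$ at $m_z$ or at $m_{z'}$. One of these alternatives holds for a set of $u$ covering at least half of the sphere.

The map $u\mapsto z'/\|z'\|$ is a diffeomorphism of the sphere that does not depend on $N$. The first column of a Haar matrix is uniform on the sphere, so (a) follows.

For (b), fix nonzero $v_l\in\Gamma_l$ and put $\theta_l(x)=2\pi v_l^T(Nx-b_l)$. Each of the functions $cN^{-\beta_1}\cos(\theta_1-\theta_2)$ and $cN^{-\beta_1}\cos(\theta_1+\theta_2)$ varies in at most one direction, and so lies in some $\Sigma(\beta,U)$. Their difference $2cN^{-\beta_1}\sin\theta_1\sin\theta_2$ vanishes on both grids. Now apply (A.4).

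### Proof of Theorem 5

Put $\|F\|_l^2=w_l\sum_{y\in G_l}|F(y)|^2$ and $\|F\|_*^2=\sum_l\|F\|_l^2$. The essential step is to show that two estimates with different windows cannot be close on the design unless they are close in $L_2$.

LEMMA 5. For almost every $3k-1$ grids and all large $N$, the following holds. If $H,H'\in\mathcal H_{N,k}$ and $F$ is a Schwartz function with spectrum in $B_H\cup B_{H'}$, then $\int|F|^2\le5\|F\|_*^2$.

*Proof.* Label the matrices so that $h_1'\le h_1$. Both $B_H$ and $B_{H'}$ then lie in the ball of radius $1/h_1'$. We claim that, for each $\xi\in B_H$, at most $2k-1$ grids have a nonzero $v_l\in\Gamma_l$ with $\xi+Nv_l\in B_{H'}$.

Suppose that $2k$ grids do, and number them $1,\ldots,2k$. Let $Q_j$ be $2/(Nh_j')$ rounded up to a power of two. Since $N(v_l-v_1)\in2B_{H'}$, Lemma 2 gives

$$\|v_1\|\le Q_1,\qquad(v_2-v_1,\ldots,v_{2k}-v_1)\in S_{2k-1}(\sqrt{2k}\,Q).$$

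By Lemma 2 and (A.5), the set of tuples satisfying these conditions has volume at most $CW_1W_{2k-1}\le CW_k^2$. Also $W_k(Q)\le C/\ell_N$, because $H'\in\mathcal H_{N,k}$. Lemma 3 and (A.8) with $\pi=W_k^2$, applied to each choice of $2k$ grids, prove the claim.

By Theorem 2(a), applied to each choice of $k$ grids, at most $k-1$ grids fail to resolve $H$. The same is true of $H'$. Since $(k-1)+(2k-1)<3k-1$, each $\xi\in B_H$ has a grid $l$ such that

$$\xi+Nv\notin B_H\cup B_{H'}\quad\text{for all nonzero }v\in\Gamma_l.$$

Partition $B_H$ into Borel sets $D_l$ according to the first such grid. Define

$$P_l\phi(\xi)=\sum_{v\in\Gamma_l}\phi(\xi+Nv)\exp\{2\pi i(\xi+Nv)^Tb_l/N\}.$$

By Parseval's identity, $\|F\|_l$ is the norm of $P_l\tilde F$ in $L_2(\mathbb R^d/N\Gamma_l)$. The set $D_l$ maps injectively into this quotient, and $|P_l\tilde F|=|\tilde F|$ on $D_l$. Hence $\int_{D_l}|\tilde F|^2\le\|F\|_l^2$. Summing over $l$ shows that $\phi=\tilde F1_{B_H}$ satisfies $\|\phi\|_{L_2}\le\|F\|_*$.

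Now choose a grid $l$ that resolves both $H$ and $H'$, as is possible since $2(k-1)<3k-1$. Then $P_l$ is an isometry on $L_2(B_H)$ and on $L_2(B_{H'})$. Since $\tilde F-\phi$ vanishes outside $B_{H'}$,

$$\|\tilde F-\phi\|_{L_2}=\|P_l\tilde F-P_l\phi\|_{L_2}\le\|F\|_l+\|\phi\|_{L_2}\le2\|F\|_*.$$

The functions $\phi$ and $\tilde F-\phi$ are orthogonal, and the lemma follows. ∎

To prove the theorem, take $t$ as in (A.9), so that $H_t\in\mathcal H_{N,k}$. There is an $H\in\mathcal N$ with $\frac12H_t\le H\le\frac32H_t\le H_{Ct}$ in the nonnegative definite order. Put $g=\chi m$. Lemma 1, with error variance $2\sigma^2$, gives

$$E\int(\hat m_H-g)^2+E\|\hat m_H-g\|_*^2\le Ct^2.\tag{A.10}$$

Let $e$ be the array of errors $\chi Y_l''-g$, and let $\langle\cdot,\cdot\rangle_*$ be the inner product belonging to $\|\cdot\|_*$. With $0/0=0$, put

$$T=\max_{H'\in\mathcal N}\frac{|\langle e,\hat m_{H'}-\hat m_H\rangle_*|}{\|\hat m_{H'}-\hat m_H\|_*}.$$

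Given $Y'$, this is the largest modulus of at most $N^C$ centred normal variables, each with variance at most $CN^{-d}$. Hence $ET^2\le CN^{-d}\log N\le Ct^2$.

Write $D=\|\hat m_{\hat H}-\hat m_H\|_*$. The inequality $\mathrm{CV}(\hat H)\le\mathrm{CV}(H)$ gives

$$\|\hat m_{\hat H}-g\|_*^2\le\|\hat m_H-g\|_*^2+2TD.$$

Thus $D^2\le4\|\hat m_H-g\|_*^2+4TD$, and so $D^2\le8\|\hat m_H-g\|_*^2+16T^2$. It follows that $ED^2\le Ct^2$.

The function $\hat m_{\hat H}-\hat m_H$ is Schwartz, with spectrum in $B_{\hat H}\cup B_H$. Lemma 5 therefore gives $E\int(\hat m_{\hat H}-\hat m_H)^2\le Ct^2$. Since $g=m$ on $\Omega$, this and (A.10) complete the proof.

## REFERENCES

Adiceam, F., Solomon, Y. & Weiss, B. (2022). Cut-and-project quasicrystals, lattices and dense forests. *J. London Math. Soc.,* **105,** 1167–1199.

Athreya, J. S. & Margulis, G. A. (2009). Logarithm laws for unipotent flows, I. *J. Mod. Dyn.,* **3,** 359–378.

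Frolov, K. K. (1976). Upper error bounds for quadrature formulas on function classes. *Dokl. Akad. Nauk SSSR,* **231,** 818–821.

Goldenshluger, A. & Lepski, O. (2009). Structural adaptation via $L_p$-norm oracle inequalities. *Probab. Theory Related Fields,* **143,** 41–71.

Kämmerer, L. (2018). Multiple rank-1 lattices as sampling schemes for multivariate trigonometric polynomials. *J. Fourier Anal. Appl.,* **24,** 17–44.

Kelmer, D. & Yu, S. (2021). The second moment of the Siegel transform in the space of symplectic lattices. *Int. Math. Res. Not.,* **2021,** 5825–5859.

Kerkyacharian, G., Lepski, O. & Picard, D. (2001). Nonlinear estimation in anisotropic multi-index denoising. *Probab. Theory Related Fields,* **121,** 137–170.

Korostelev, A. P. & Tsybakov, A. B. (1993). *Minimax Theory of Image Reconstruction.* New York: Springer-Verlag.

Lepski, O. & Rebelles, G. (2020). Structural adaptation in the density model. *Math. Stat. Learn.,* **3,** 345–386.

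Nemirovski, A. (2000). Topics in non-parametric statistics. In *Lectures on Probability Theory and Statistics,* Lecture Notes in Mathematics 1738. Berlin: Springer-Verlag, pp. 85–277.

Petersen, D. P. & Middleton, D. (1962). Sampling and reconstruction of wave-number-limited functions in $N$-dimensional Euclidean spaces. *Inform. Control,* **5,** 279–323.

Randol, B. (1970). A group-theoretic lattice-point problem. In *Problems in Analysis,* R. C. Gunning, Ed. Princeton: Princeton University Press, pp. 291–295.

Rogers, C. A. (1955). Mean values over the space of lattices. *Acta Math.,* **94,** 249–287.

Shirandami, V. (2023). Dense forests constructed from grids. *Math. Z.,* **305.**

Siegel, C. L. (1945). A mean value theorem in geometry of numbers. *Ann. Math.,* **46,** 340–347.

Tsybakov, A. B. (2009). *Introduction to Nonparametric Estimation.* New York: Springer.

Varet, S., Lacour, C., Massart, P. & Rivoirard, V. (2019). Numerical performance of Penalized Comparison to Overfitting for multivariate kernel density estimation. arXiv:1902.01075.

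Wand, M. P. (1992). Error analysis for general multivariate kernel estimators. *J. Nonpar. Statist.,* **2,** 1–15.

Wand, M. P. & Jones, M. C. (1993). Comparison of smoothing parameterizations in bivariate kernel density estimation. *J. Amer. Statist. Assoc.,* **88,** 520–528.

Zheng, L. & Tse, D. N. C. (2003). Diversity and multiplexing: a fundamental tradeoff in multiple-antenna channels. *IEEE Trans. Inform. Theory,* **49,** 1073–1096.
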